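# Learning Binary Relations with $km+n^{3/2+o(1)}$ Mistakes, and the Planted Clique Hardness of Doing Better

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line learner for an $n\times m$ binary relation with $k$ row types can be forced to make $km$ mistakes even if it is told which rows are alike. We study the *excess* over $km$ that a deterministic learner incurs when it is not told. With unlimited computation the excess is at most $n\lg k$. In polynomial time, Goldman and Warmuth obtained $O(\min\{n^2,n\sqrt{m\lg k}\})$. Assuming the planted clique conjecture, we prove that every polynomial-time learner has excess at least $n^{1-\varepsilon}\min\{k,\sqrt n\}$, for each fixed $\varepsilon>0$ and large $n$, whenever $4\le k\le n/2$ and $m\ge n^2$ is polynomial in $n$. We also give a polynomial-time algorithm with excess $O(n^{3/2}\sqrt{\log n})$ for all $m$ and $k$. Under the conjecture, the term $n^2$ can therefore be lowered to exponent $3/2$ and no further. Finally, we prove unconditionally that the bound of Goldman and Warmuth for pure relations is tight for their own algorithm, as they conjectured.

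**Keywords:** on-line learning, mistake bounds, binary relation, planted clique, weighted majority voting

## 1. Introduction

This paper asks how many mistakes an efficient learner must spend on discovering the clusters of a binary relation. We use the model of Goldman, Rivest and Schapire (1993). The target is an $n\times m$ binary matrix whose rows fall into at most $k$ *clusters* of identical rows. An adversary names the entries one at a time. A deterministic learner guesses each entry and is then told its value.

A learner that knows the clusters makes $km$ mistakes in the worst case, one for each cluster in each column. We call anything beyond this the *excess*. The halving algorithm has excess at most $n\lg k$, but takes exponential time. Goldman and Warmuth (1995) gave a polynomial-time algorithm, *Learn-Relation*, that keeps a weight for each pair of rows and makes at most

$$km+\min\left\{\frac{\lg e}{2e}\,n^2,\ n\sqrt{3m\lg k}\right\}\tag{1}$$

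mistakes. They asked whether more weights would give a substantially better bound, or whether a complexity assumption would rule this out. They also conjectured that their analysis of *Learn-Relation* is tight.

We answer their question for the part of (1) that does not grow with the number of columns. Our main result is a lower bound. Under the planted clique conjecture, every polynomial-time learner has excess at least $n^{1-\varepsilon}\min\{k,\sqrt n\}$ for large $n$, provided that $4\le k\le n/2$ and $n^2\le m\le n^{O(1)}$. The hard relations contain no noise, and the learner may use any representation.

Our second result shows that the exponent $3/2$ is attained. We give a polynomial-time algorithm that makes at most $km+9n\sqrt{n\ln n}$ mistakes without knowing $k$. This improves on (1) as soon as $m\lg k$ exceeds a constant multiple of $n\ln n$. The algorithm also tolerates noise.

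Our third result is unconditional. For every update factor and all $2\le k\le\min\{n,2^m\}$, *Learn-Relation* can be forced to make $\Omega(km+n\sqrt{m\lg k})$ mistakes. This confirms the conjecture for pure relations, and for $n\ge m$ we confirm it with noise as well. The earlier lower bound, obtained from projective geometries, was $\Omega(n\sqrt m)$ for $m\ge n$. We also show that *Learn-Relation* has excess $\Omega(n^2)$ when $m\ge n^2$ and $2\le k\le n/2$, so our second result does require a new algorithm.

Later work approaches these problems through matrix exponentiated gradient updates (Tsuda, Rätsch & Warmuth, 2005; Hazan, Kale & Shalev-Shwartz, 2012). The resulting mistake bound is $O(k(m+n)\log(m+n))$ (Herbster, Pasteris & Pontil, 2016; Herbster, Pasteris & Tse, 2020). This multiplies $km$ by a logarithm, so the excess it allows grows with $m$. Our lower bound concerns guarantees such as (1), in which $km$ has coefficient one. It does not constrain guarantees with a larger coefficient.

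The closest lower bound we know of is due to Awasthi, Charikar, Lai and Risteski (2015), who derive regret lower bounds for on-line local learning from planted clique. Assos, Brahmbhatt and Hazan (2026) use a hypergraph version for a tracking problem. Both reductions detect the clique by watching the learner's payoff. In our construction the learner errs in every trial, so its payoff reveals nothing, and we recover the clique from its individual predictions. For batch clustering with missing entries, Even (2026) proves lower bounds against low-degree polynomials.

Section 2 collects definitions and tools. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 treats *Learn-Relation*, and Section 6 lists what remains open.

## 2. Preliminaries

We write the entries of the target $M$ as $\pm1$. A learner $A$ is deterministic¹ and may be given $n$, $m$ and $k$. It is *polynomial-time* if each trial takes time polynomial in $n$ and $m$. By attaching a clock, we may assume that it answers within this time on any feedback. Its *excess* $E_A(n,m,k)$ is its largest number of mistakes, over all targets with at most $k$ distinct rows and all presentation orders, minus $km$.

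Given a partition $p$ of the rows into $k_p$ clusters, a *cell* is the set of entries in one cluster and one column. As in Goldman and Warmuth (1995), the *noise* $\alpha_p$ is the least number of entries that must be changed to make every cell constant. The relation is *pure* when the noise is zero.

The first lemma says that a learner with small excess cannot spend the allowance of one cell on another.

**LEMMA 1.** *Fix a partition into exactly $k$ nonempty clusters. Suppose that in some initial sequence of trials $A$ makes $\mu$ mistakes, the presented entries meet $\lambda$ cells, and presented entries in the same cell have equal values. Then $E_A(n,m,k)\ge\mu-\lambda$.*

**Proof:** Present one entry from each of the other $km-\lambda$ cells, and contradict the learner each time. Then complete the matrix so that all cells are constant. The target has at most $k$ distinct rows, and the learner has made at least $km+\mu-\lambda$ mistakes. ■

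The distribution $\mathcal G(N,\kappa)$ on $N$-vertex graphs is obtained by choosing a uniformly random set $K$ of $\kappa$ vertices, joining all pairs in $K$, and joining each other pair independently with probability $1/2$ (Jerrum, 1992; Kučera, 1995). The clique can be found in polynomial time when $\kappa=\Omega(\sqrt N)$ (Alon, Krivelevich & Sudakov, 1998). We need only the search form of the usual conjecture.

**PLANTED CLIQUE CONJECTURE.** *Fix $0<\delta<1/2$ and let $\kappa=\lceil N^{1/2-\delta}\rceil$. For every randomized polynomial-time algorithm and all sufficiently large $N$, the algorithm finds a $\kappa$-clique in $\mathcal G(N,\kappa)$ with probability less than $1/2$.*

We also use a consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3): if $B$ is a fixed symmetric matrix and $Z$ is a random one, then $\mathbb E\operatorname{tr}\exp(B+Z)\le\operatorname{tr}\exp(B+\log\mathbb E e^Z)$. For symmetric $H$ and $Y$, take $B=H-Y^2/2$ and $Z=\pm Y$ with a fair sign. Since $\log\cosh Y\preceq Y^2/2$ and $\operatorname{tr}\exp$ is monotone,

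$$\frac12\sum_{y=\pm1}\operatorname{tr}\exp\left(H+yY-Y^2/2\right)\le\operatorname{tr}\exp H.\tag{2}$$

## 3. A Lower Bound for Polynomial-time Algorithms

We begin with an overview. If the adversary contradicts the learner on three entries of a column, then two of them receive the same value. The learner's predictions determine which two. When those two rows share a cluster, three mistakes have been made in two cells. A learner with small excess must therefore avoid selecting rows of a common cluster, so its selections carry information about the clusters (Lemma 2). We let an unknown planted clique be one cluster and generate the others ourselves (Lemma 3). By symmetry, the learner must treat the unknown cluster as it treats the rest.

### 3.1. The Adversary

Fix $A$, $n\ge8$, $m\ge n^2$ and $4\le k\le n/2$. Put

$$q=\lfloor n/6\rfloor,\qquad h=\min\{k-3,\lfloor\sqrt n\rfloor\}\ge\tfrac14\min\{k,\sqrt n\}.$$

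Choose three disjoint sets $U_1,U_2,U_3$ of $q$ rows each, called *sides*, and identify each with $\mathbb Z_q$. At least $k$ *spare* rows remain. The *triples* are the $q^2$ elements $(x,y,x+y)$ of $U_1\times U_2\times U_3$. Two triples share at most one row. Give each triple its own column.

Let $\rho>0$ satisfy $h\rho\le1/2$. Independently, each row in a side receives each of the colors $1,\dots,h$ with probability $\rho$, and color $0$ otherwise. Form a graph $G$ on these rows. Rows with the same nonzero color are adjacent, and every other pair is adjacent according to an independent fair coin.

The adversary takes the triples in a fixed order, and treats a triple $T$ as follows.

1. On a copy of the learner, it presents the three entries of $T$ in the column of $T$, in the order of the sides, and contradicts all three predictions.
2. It lets $\iota(T)$ be the least $i$ such that the two rows of $T$ outside $U_i$ received equal values. These two rows are the *selected pair*.
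3. If the remaining row is adjacent in $G$ to neither selected row, it *keeps* the three trials as part of the session. Otherwise it discards the copy and presents nothing.

The value $\iota(T)$ depends only on adjacencies within earlier triples. In particular, computing it does not involve any pair within $T$.

For $i\in\{1,2,3\}$ and $a,b\in\{0,1\}$, let $P_i(a,b)$ be the conditional probability that $\iota(T)=i$, where $T$ is a uniformly random triple. The condition is that the row of $T$ in $U_i$ has color $0$ and that the other two rows, in the order of the sides, have colors $a$ and $b$.

**LEMMA 2.** *If $E_A(n,m,k)\le q^2h\rho^2/48$, then $P_i(0,0)-P_i(1,1)\ge1/6$ for some $i$.*

**Proof:** Form one cluster for each nonzero color, and one for the rows of color $0$ in each side. At most $h+3\le k$ of these are nonempty. Distribute the spare rows so as to obtain exactly $k$ nonempty clusters.

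Rows on different sides share a cluster only if they have the same nonzero color, in which case they are adjacent. So in a kept triple, only the selected pair can share a cluster, and that pair has equal values. Lemma 1 therefore applies to the kept trials. Let $Z$ count the kept triples whose selected pair has a common nonzero color. Each such triple gives three mistakes in two cells, and every other kept triple gives three mistakes in three cells. Hence $Z\le E_A(n,m,k)$ for every outcome.

Fix $T$, $i$ and a nonzero color. With probability $\rho^2(1-h\rho)\ge\rho^2/2$, the row of $T$ in $U_i$ has color $0$ and the other two have the given color. Condition on this event. By symmetry, the probability that $\iota(T)=i$ is the same for all nonzero colors. Independently of $\iota(T)$, the row in $U_i$ is adjacent to neither of the others with probability $1/4$. Summing over $T$, $i$ and the color gives

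$$\mathbb E Z\ge\frac{q^2h\rho^2}{8}\sum_{i=1}^3P_i(1,1).$$

Thus $\sum_iP_i(1,1)\le1/6$. The three numbers $P_i(0,0)$ are defined by the same conditioning event, so they sum to $1$, and one of them is at least $1/3$. ■

### 3.2. Finding the Clique

Let $\Gamma$ be a planted clique graph in which each vertex belongs to the clique $K$ independently with probability $\pi$, where $h\pi\le1/2$. Set

$$\rho=\frac{\pi}{1+(h-1)\pi},\qquad\text{so that}\qquad \tfrac23\pi\le\rho\le\pi .$$

**LEMMA 3.** *Given $\Gamma$, an index $i$, distinct vertices $u$ and $v$, and $R$ fixed disjoint sets of $3q$ other vertices, one can produce $R$ bits in polynomial time, using $A$ as a subroutine, with the following property. Conditioned on $\mathbf 1_K(u)=a$ and $\mathbf 1_K(v)=b$, the bits are independent and each has mean $P_i(a,b)$.*

**Proof:** We produce one bit from each set $B$, using fresh randomness. Choose $T$ uniformly. Associate its two rows outside $U_i$ with $u$ and $v$, in that order. Declare its row in $U_i$ *synthetic*, with color $0$.

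Associate the other rows of the sides with distinct vertices of $B$. Independently with probability $(h-1)\rho$, declare each of these rows synthetic and give it a uniform color from $\{2,\dots,h\}$. A row that is not synthetic is regarded as having color $1$ if its vertex is in $K$, and color $0$ otherwise. Since $(1-(h-1)\rho)\pi=\rho$, the colors outside $T$ have exactly the distribution of Section 3.1.

For two rows that are not synthetic, copy the adjacency from $\Gamma$. Join two synthetic rows that have the same nonzero color. Decide all other pairs by fair coins. This produces $G$ with the correct distribution given the colors, and it needs no knowledge of $K$. Run the adversary until $\iota(T)$ is determined, and output $1$ if $\iota(T)=i$.

The pair $\{u,v\}$ lies within $T$ and is never consulted. Different sets $B$ thus use disjoint sets of vertex pairs, and share no vertices other than $u$ and $v$. This gives the conditional independence. ■

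We can now prove the main result.

**THEOREM 1.** *Assume the planted clique conjecture. Let $A$ be a polynomial-time learner, and fix $\varepsilon>0$ and $c\ge2$. For all sufficiently large $n$, all $n^2\le m\le n^c$ and all $4\le k\le n/2$,*

$$E_A(n,m,k)\ge n^{1-\varepsilon}\min\{k,\sqrt n\}.$$

**Proof:** We may assume $\varepsilon<1$. Suppose that for infinitely many $n$ the inequality fails for some admissible $m$ and $k$. For such an $n$ put

$$R=\lceil\ln n\rceil^2,\qquad N=nR,\qquad \kappa=\lceil N^{1/2-\varepsilon/3}\rceil,\qquad \pi=\kappa/N.$$

For large $n$ we have $h\pi\le1/2$ and $3qR+2\le N$. Moreover,

$$\frac{q^2h\rho^2}{48}\ge\frac{h}{108}\left(\frac{q\kappa}{N}\right)^2= h\,n^{1-2\varepsilon/3-o(1)}\ge n^{1-\varepsilon}\min\{k,\sqrt n\}.$$

So Lemma 2 supplies an index $i$.

For each ordered pair $(u,v)$ of distinct vertices of $\Gamma$, let $\hat P(u,v)$ be the average of the $R$ bits from Lemma 3. By Hoeffding's inequality, every $\hat P(u,v)$ is within $1/30$ of $P_i(\mathbf 1_K(u),\mathbf 1_K(v))$, except with total probability at most $2N^2e^{-R/450}=N^{-\omega(1)}$.

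The most likely value of $|K|$ is $\kappa$, so it has probability at least $1/(N+1)$. Conditioning on this value gives the distribution $\mathcal G(N,\kappa)$, and the failure probability remains $N^{-\omega(1)}$.

Suppose that all the estimates are accurate. By the choice of $i$, one of two cases holds.

- If $P_i(0,0)-P_i(1,0)\ge1/12$, take any $v\notin K$. Then $K$ consists of the $\kappa$ vertices $u$ with the smallest values of $\hat P(u,v)$.
- If $P_i(1,0)-P_i(1,1)\ge1/12$, take any $u\in K$. Then $K$ consists of $u$ and the $\kappa-1$ vertices $v$ with the smallest values of $\hat P(u,v)$.

The number $N$ determines $n$. An algorithm can therefore try every admissible $m$ and $k$, every $i$, both cases and every choice of the fixed vertex, and output a candidate set that is a clique. It runs in polynomial time, and it succeeds with probability $1-o(1)$ along an infinite sequence of $N$. This contradicts the conjecture. ■

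## 4. A Matching Algorithm

Figure 1 gives our algorithm. It keeps a weight $w(e_{ra})\le1$ for each unordered pair of rows, and a symmetric $n\times n$ matrix $H$. It predicts so that a mistake cannot increase the potential

$$\Phi(H,w)=\operatorname{tr}\exp H+\sum_e w(e).$$

The pair weights limit the total amount of evidence that enters $H$. The matrix exponential pools that evidence over whole clusters. An entry is retired once it has contributed to $H$ in $\tau$ later trials, which controls the second-order terms. Below, $\mathbf u_r$ is the $r$th unit vector.

> **Spectral-Vote**
>
> Set $\tau=\lceil\sqrt{2(n+1)/\ln n}\,\rceil$, $H=0$, and $w(e)=1$ for all pairs $e$. No entry is active. In each trial:
>
> 1. Receive a position $(r,j)$. Let $L$ be the set of rows $a$ for which $M_{aj}$ is active, and let $S=\{a\in L: w(e_{ra})=1\}$. Put $g=\sum_{a\in S}M_{aj}\mathbf u_a$ and $X=\mathbf u_rg^\top+g\mathbf u_r^\top$.
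> 2. For $y=\pm1$, put $H^y=H+yX/\tau-X^2/(2\tau^2)$. Obtain $w^y$ from $w$ by changing $w(e_{ra})$, for each $a\in L$, to $\min\{1,\frac32w(e_{ra})\}$ if $M_{aj}=y$ and to $\frac49w(e_{ra})$ otherwise. Predict a value $y$ that maximizes $\Phi(H^y,w^y)$.
> 3. Receive the true value $y$.
> 4. If the prediction was wrong, replace $(H,w)$ by $(H^y,w^y)$. For each $a\in S$, increase the counter of $M_{aj}$ by one, and *retire* that entry (make it permanently inactive) if its counter reaches $\tau$. Make $M_{rj}$ active, with counter $0$.

*Figure 1.* An algorithm whose excess is $O(n^{3/2}\sqrt{\log n})$.

The second-order correction in $H^y$ is familiar from matrix concentration (Tropp, 2012) and from adaptive exponentiated gradient methods (Steinhardt & Liang, 2014). Choosing outcomes so that a trace exponential stays small is the method of pessimistic estimators (Wigderson & Xiao, 2008). The contacts counted below adapt Goldman and Warmuth's notion of the *force* of a mistake.

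It will suffice to compute $\Phi(H^{+},w^{+})-\Phi(H^{-},w^{-})$ to within $|S|/18$. If $S$ is empty, then $H^+=H^-$, and the difference is a rational number of polynomial length. Otherwise, the entries of $H^\pm$ are polynomially bounded multiples of $1/(2\tau^2)$, so polynomially many terms of the exponential series give the required accuracy. The algorithm therefore runs in polynomial time.

### 4.1. The Analysis

All sums over trials $t$ in this section range over the mistakes only. Let $Q=\sum_t|S_t|$.

**LEMMA 4.** *At all times $Q\le2n(n+1)$, and the largest eigenvalue of $H$ is at most $2\ln n$.*

**Proof:** Average $\Phi(H^y,w^y)$ over $y=\pm1$. By (2), the trace term does not increase. For $a\in S$, the weight $1$ becomes $(1+\frac49)/2=\frac{13}{18}$ on average. For $a\in L\setminus S$, the weight is multiplied on average by at most $(\frac32+\frac49)/2<1$. So the average potential is at most $\Phi(H,w)-\frac5{18}|S|$.

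In a mistake, the true value is the one that was not predicted. Its potential exceeds the average by at most $|S|/36$, allowing for the numerical error. Each mistake thus lowers $\Phi$ by at least $|S|/4$. Both claims follow, because $\Phi$ is positive and starts at $n(n+1)/2\le n^2$. ■

Now fix any partition $p$. If trial $t$ is a mistake at position $(r,j)$, and $a\in L_t$ is in the cluster of $r$, we call $(t,a)$ a *contact*. The contact *agrees* if $M_{aj}=M_{rj}$. Let $F$ be the number of contacts, and let $J$ be the number that disagree.

**LEMMA 5.** *The number of mistakes is at most $k_pm+Q/\tau+F$.*

**Proof:** At most $F$ mistakes have a contact, and at most $k_pm$ are the first mistake in their cell. For any other mistake, the entry of the preceding mistake in the same cell must have been retired. This assigns distinct retired entries to these mistakes. At most $Q/\tau$ entries are retired. ■

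**LEMMA 6.** $F\le2\tau n\ln n+Q/\tau+8J$.

**Proof:** Let $C_{ra}=1$ if rows $r$ and $a$ are in the same cluster, and $C_{ra}=0$ otherwise. The matrix $C$ is positive semidefinite and has trace $n$. By Lemma 4,

$$2n\ln n\ge\operatorname{tr}(CH)=\frac1\tau\sum_ty_t\operatorname{tr}(CX_t)-\frac1{2\tau^2}\sum_t\operatorname{tr}(CX_t^2).\tag{3}$$

Consider the first sum. Every weight is a nonnegative integer power of $2/3$. For a pair of rows in one cluster, a disagreeing contact raises the exponent by $2$, and an agreeing contact $(t,a)$ with $a\notin S_t$ lowers it by $1$. Nothing else changes it. Hence there are at most $2J$ agreeing contacts with $a\notin S_t$, and at least $F-3J$ with $a\in S_t$. A contact with $a\in S_t$ contributes $2$ to the sum if it agrees, and $-2$ otherwise. Therefore

$$\sum_ty_t\operatorname{tr}(CX_t)\ge2(F-4J).$$

For the second sum, note that $r\notin S$ implies $X^2=|S|\,\mathbf u_r\mathbf u_r^\top+gg^\top$. So $\operatorname{tr}(CX_t^2)\le2|S_t|+2D_t$, where $D_t$ is the number of unordered pairs of rows in $S_t$ that share a cluster.

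Take such a pair $\{a,b\}$. Let $j$ be the column of trial $t$, and suppose that $M_{bj}$ was presented after $M_{aj}$, in trial $t'$. Trial $t'$ was a mistake, since $M_{bj}$ became active. The entry $M_{aj}$ was active in trial $t'$, since it is still active in trial $t$. So $(t',a)$ is a contact, and it determines $a$, $b$ and $j$. A given contact arises in this way from at most $\tau$ trials $t$, because each of them increases the counter of $M_{bj}$. Hence $\sum_tD_t\le\tau F$.

Substituting both estimates in (3) gives

$$2n\ln n\ge\frac{2(F-4J)}{\tau}-\frac{Q+\tau F}{\tau^2}=\frac{F-8J}{\tau}-\frac{Q}{\tau^2}.\qquad■$$

**THEOREM 2.** *For $n\ge2$, every target matrix and every partition $p$ of its rows, Spectral-Vote makes at most*

$$k_pm+9n\sqrt{n\ln n}+8\alpha_pn$$

*mistakes.*

**Proof:** A cell with $\delta$ minority entries contains at most $\delta n$ disagreeing pairs, so $J\le\alpha_pn$. By Lemmas 4–6, the number of mistakes is at most

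$$k_pm+2\tau n\ln n+\frac{4n(n+1)}{\tau}+8\alpha_pn.$$

By the choice of $\tau$, the two middle terms sum to at most $4n\sqrt{2(n+1)\ln n}+2n\ln n$. This is at most $(4\sqrt3+2)\,n\sqrt{n\ln n}\le 9n\sqrt{n\ln n}$. ■

The corresponding bound of Goldman and Warmuth for non-pure relations is $k_pm+O(n^2+\alpha_pn)$. For pure relations, Theorems 1 and 2 combine as follows.

**COROLLARY 1.** *Assume the planted clique conjecture. The infimum of the exponents $\theta$ for which some polynomial-time learner makes at most $km+O(n^\theta)$ mistakes on all pure relations, with a constant independent of $m$ and $k$, is exactly $3/2$. This remains true if we require $m=n^2$ and $k=\lceil\sqrt n\,\rceil$.*

## 5. Lower Bounds for Learn-Relation

*Learn-Relation* has a parameter $\gamma\in[0,1)$, and all its pair weights start at $1$. At position $(r,j)$, let $W_+$ and $W_-$ be the total weights $w(e_{ra})$ of the rows $a$ whose entry in column $j$ is known to be $+1$ and $-1$, respectively. The prediction is $+1$ exactly when $W_+\ge W_-$. After a mistake, the weights that voted correctly are multiplied by $2-\gamma$, and those that voted incorrectly by $\gamma$.

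Both constructions below treat the rows one after another. When a row begins, its weights are all $1$, and only earlier rows vote. The idea is to confront the row repeatedly with *decoys* whose weights it has had little or no chance to lower.

**LEMMA 7.** *Let $b,\ell\ge1$ be integers with $m\ge32b\ell^2$ and $n\ge2^{14}\cdot18^b\ell$. For every $\gamma$ there is a target with at most $2^b$ distinct rows, and a sequence of trials within $32b\ell^2$ of its columns, on which Learn-Relation makes at least $nb\ell/8$ mistakes.*

**Proof:** Form $b$ *zones*, each consisting of $\ell$ *blocks* of $B=32\ell$ columns. All other columns are constant. Independently for each row and zone, a fair coin chooses one of two roles.

- A *probe* has value $-1$ throughout the zone. It shows one uniformly random column from each block, chosen independently.
- A *decoy* has value $+1$ throughout the zone. It shows all of one uniformly random block.

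Each row presents its probe zones first, one zone at a time.

Fix a row $r>n/2$ and its random choices, and fix one of its probe trials, in zone $z$. We show that this trial is a mistake with probability at least $1/2$. The expected number of mistakes is then at least $(n/2)(b\ell/2)/2$, which proves the lemma.

There are $s\ge2^{12}\cdot18^b\ell$ earlier rows. Let $w_a$ be the weight from $r$ to such a row $a$ when $r$ enters zone $z$. Put $W=\sum_aw_a$ and $V=\sum_aw_a^2$. These weights are independent of the choices made in zone $z$.

In each earlier probe zone of $r$, row $a$ avoids all the columns shown by $r$ with probability at least $\frac12(1-\ell/B)\ge\frac13$. If it does so in all of them, then $w_a=1$. These events are independent for different rows $a$. By Chebyshev's inequality, $W\ge s3^{-b}/2$ except with probability $4\cdot3^b/s\le1/16$.

A weight can grow only when both rows show the same column as probes, and it then at most doubles. So $\mathbb E w_a^2\le(1+3/B)^{b\ell}\le2^b$, and $V\le16s2^b$ except with probability $1/16$. Condition on weights satisfying both bounds. Then $V/W^2\le64\cdot18^b/s$.

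Each earlier row is a decoy for the current block independently with probability $1/(2\ell)$. Such a row still has weight $w_a$. By Chebyshev's inequality,

$$\Pr\left[W_+<\frac{W}{4\ell}\right]\le\frac{8\ell V}{W^2}\le\frac18.$$

Allowing for doublings in earlier blocks of zone $z$, we have $\mathbb E W_-\le\frac{W}{2B}(1+1/B)^\ell\le W/B$. By Markov's inequality, $W_->W/(4\ell)$ with probability at most $1/8$.

The four exceptional probabilities sum to at most $3/8$. Outside these events, the prediction is $+1$ and the true value is $-1$. ■

**THEOREM 3.** *The following hold on pure relations for every $\gamma\in[0,1)$, with absolute implied constants.*

*(a) If $2\le k\le\min\{n,2^m\}$, then Learn-Relation can be forced to make $\Omega(km+n\sqrt{m\lg k})$ mistakes.*

*(b) If $n$ is sufficiently large, $2\le k\le n/2$ and $m\ge n^2$, then its excess is $\Omega(n^2)$.*

**Proof:** (a) Lemma 1, applied to the empty sequence, gives $km$ mistakes. So we may assume that $n\ge C_0k\sqrt{m/\lg k}$ for a large constant $C_0$. If $m<32$, contradicting the learner throughout one column gives $n$ mistakes with two row types, which suffices.

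Otherwise take $b=\max\{1,\lfloor(\lg k)/32\rfloor\}$ and $\ell=\lfloor\sqrt{m/(32b)}\rfloor\ge1$. Then $2^b\le k$, $18^b\le18k$ and $\ell\le\sqrt{2m/\lg k}$. Lemma 7 applies, and gives $\Omega(n\sqrt{mb})=\Omega(n\sqrt{m\lg k})$ mistakes.

(b) Apply Lemma 7 to $n'=\lfloor n/2\rfloor$ of the rows, with $b=1$ and $\ell=\lfloor n'/(18\cdot2^{14})\rfloor$. Use the other rows to extend the partition by row type to exactly $k$ nonempty clusters. The trials meet at most $64\ell^2$ cells. By Lemma 1, the excess is at least $n'\ell/8-64\ell^2=\Omega(n^2)$. ■

With noise at most $\alpha$ and a tuned $\gamma$, Goldman and Warmuth obtain $O(km+n\sqrt{m\lg k}+\sqrt{\alpha mn})$ mistakes. For $n\ge m$, the last term is needed too.

**THEOREM 4.** *Let $n\ge\max\{m,2\}$ and $0\le\alpha\le mn$. For every $\gamma\in[0,1)$, Learn-Relation can be forced to make $\Omega(\sqrt{\alpha mn})$ mistakes on a relation with at most two clusters and noise at most $\alpha$.*

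**Proof:** By Theorem 3(a), we may assume that $\nu=\lfloor\alpha/(16n)\rfloor\le m/16$ exceeds a large constant. Put

$$\eta=1-\gamma,\qquad B=\lceil9\sqrt{m/\nu}\,\rceil,\qquad \ell=\lfloor m/(2B)\rfloor,\qquad d=\min\{\ell,\lfloor1/\eta\rfloor\}.$$

Then $B\ge36$, $\ell/B\le\nu/162$ and $\ell=\Omega(\sqrt{\nu m})$. Form $\ell$ blocks of $B$ columns. Call the other columns, of which there are at least $m/2$, *noisy*.

The first $\lfloor n/2\rfloor$ rows are decoys, with all entries $+1$. Split the blocks into $\lceil\ell/d\rceil$ runs of at most $d$ blocks, and divide the decoys as evenly as possible among the runs. Each run gets at least $nd/(12\ell)$ decoys, and these show exactly that run. The remaining rows are probes, with value $-1$ except in $\nu$ noisy columns each. The noise is thus at most $\alpha$. Each probe is presented in three stages.

First, repeat the following $\nu$ times. Choose a noisy column not yet shown by this row, in which at most a quarter of the weight on earlier probes votes $+1$, and reveal $+1$. Such a column exists by averaging, since $\nu/(m/2-\nu)\le1/4$. Unless the total weight on earlier probes is zero, the learner errs, and that total is multiplied by at most $1-\eta/2$.

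Second, in each block choose a column shown by earlier probes that carry at most a $1/B$ fraction of their total weight, and reveal $-1$. The total grows by a factor of at most $1+\eta/B$ in each block. Throughout this stage,

$$W_-\le\frac nB\,e^{-\eta\nu/2+\eta\ell/B}\le\frac nB\,e^{-\eta\nu/4},\qquad W_+\ge\frac{nd}{12\ell}(1-\eta)^{d-1}\ge\frac{nd}{33\ell}.$$

If $d=\ell$, then $W_+\ge W_-$ because $B\ge36$. Otherwise $d\ge1/(2\eta)$, and $W_-/W_+\le\frac{66}{162}\,\eta\nu\,e^{-\eta\nu/4}<1$. So all $\ell$ trials are mistakes.

Third, reveal $-1$ in the remaining noisy columns. In total the learner makes at least $n\ell/2=\Omega(\sqrt{\alpha mn})$ mistakes. ■

## 6. Concluding Remarks

For wide relations with many clusters, the cost of not knowing the clusters has three different orders of magnitude. It is $O(n\log n)$ with unlimited computation, $n^{3/2\pm o(1)}$ in polynomial time under the planted clique conjecture, and $\Theta(n^2)$ for *Learn-Relation* with its best update factor.

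Our polynomial-time bounds match only when $\sqrt n\le k\le n/2$ and $m\ge n^2$. For smaller $k$, can an efficient learner have excess close to $nk$, as Theorem 1 would allow? Is an excess of about $n^{3/2}$ already unavoidable when $m$ is close to $n$? We also do not know whether the factor $n$ that multiplies the noise in Theorem 2 is necessary.

## Notes

1. Theorem 1 also constrains deterministic learners that predict a probability and are charged the absolute error. If such a learner has total loss at most $(km+E)/2$, then rounding its predictions gives a learner with excess at most $E$.

## References

Alon, N., Krivelevich, M. & Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures and Algorithms*, 13: pp. 457–466.

Assos, A., Brahmbhatt, A. & Hazan, E. (2026). Tracking a small set of experts in online convex optimization. arXiv:2610.20416.

Awasthi, P., Charikar, M., Lai, K. & Risteski, A. (2015). Label optimal regret bounds for online local learning. *Conference on Learning Theory*. arXiv:1503.02193.

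Even, B. (2026). Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565.

Goldman, S., Rivest, R. & Schapire, R. (1993). Learning binary relations and total orders. *SIAM Journal on Computing*, 22(5): pp. 1006–1034.

Goldman, S. & Warmuth, M. (1995). Learning binary relations using weighted majority voting. *Machine Learning*, 20: pp. 245–271.

Hazan, E., Kale, S. & Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *Conference on Learning Theory*. arXiv:1204.0136.

Herbster, M., Pasteris, S. & Pontil, M. (2016). Mistake bounds for binary matrix completion. *Advances in Neural Information Processing Systems*, pp. 3954–3962.

Herbster, M., Pasteris, S. & Tse, L. (2020). Online matrix completion with side information. *Advances in Neural Information Processing Systems*. arXiv:1906.07255.

Jerrum, M. (1992). Large cliques elude the Metropolis process. *Random Structures and Algorithms*, 3: pp. 347–359.

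Kučera, L. (1995). Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 57: pp. 193–212.

Steinhardt, J. & Liang, P. (2014). Adaptivity and optimism: An improved exponentiated gradient algorithm. *International Conference on Machine Learning*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12: pp. 389–434.

Tsuda, K., Rätsch, G. & Warmuth, M. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6: pp. 995–1018.

Wigderson, A. & Xiao, D. (2008). Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory of Computing*, 4: pp. 53–76.
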